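# How Much Harder Than Random Can a Function Be for One-Hidden-Layer Perceptron Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variation of a function is the least sum of absolute values of output weights with which a one-hidden-layer perceptron network represents it. The largest variation $V$ of a $\{-1,1\}$-valued function on an $m$-point domain in $\mathbb R^d$ is compared with the mean variation $T$ of a random one. It is proved that $V=O(d^3L^2T^{4/3})$ on every domain with $L$-bit integer coordinates, and that the exponent $4/3$ cannot be lowered. For coordinates of unrestricted length, the optimal exponent is $2$: an explicit domain of dimension $O(\log^2m)$ is constructed on which $T=O(\sqrt m\log^2m)$, while a product of $\log_2m$ perceptrons has variation $\Omega(m/\log^2m)$.

## 1 Introduction

A network with one hidden layer of perceptrons and a linear output can represent every function on a finite domain. The cost of a representation is often measured by variation with respect to half-spaces [1, 11]. Large variation forces a network to have many units or large output weights.

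Kůrková [8] proved that almost every function of norm $\sqrt m$ on an $m$-point domain in $\mathbb R^d$ has variation at least of order $\sqrt{m/(d\log m)}$ (see also [10]). Her concrete examples [8, 9] are built from Hadamard matrices, as is the threshold-circuit lower bound in [6]. For them she obtained about $m^{1/4}$. She compared this situation with coding theory, where random codes meet the Gilbert–Varshamov bound and constructions lag behind. Tomar [13] has recently proved exponential lower bounds on the number of units for the Sylvester–Hadamard example, with no restriction on weights.

In this line of work, random functions serve as the benchmark of hardness. In coding theory, the corresponding benchmark can be exceeded over large alphabets [14]. We therefore ask how far the hardest function on a domain can be from a random one.

Let $V(X)$ be the largest and $T(X)$ the mean variation of a $\{-1,1\}$-valued function on $X$. We determine the least exponent $a$ for which $V(X)$ is bounded by $T(X)^a$ up to polynomial factors. It depends on the precision of the data.

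| Coordinates of the points | Factors ignored | Least exponent |
|---|---|---|
| integers bounded by a polynomial in $d$ | polynomial in $d$ | $1$ |
| $L$-bit integers | polynomial in $d$ and $L$ | $4/3$ |
| unrestricted | polynomial in $d$ and $\log m$ | $2$ |

The first row and the upper bound in the third follow from known estimates. To our knowledge, both bounds in the second row and the lower bound in the third are new. The last of these is attained by an explicit function computable by a two-hidden-layer network with $O(\log m)$ units. Input weights of perceptrons are unrestricted throughout. The domains attaining the lower bounds are constructed for this purpose.

Section 2 fixes notation and collects elementary estimates. Section 3 proves the upper bound with exponent $4/3$. Section 4 contains the two constructions, and Section 5 discusses their scope.

## 2 Preliminaries

Let $X\subset\mathbb R^d$ have $m\ge2$ points. We regard the space $\mathscr F(X)$ of real functions on $X$ as a space of column vectors, with $\langle f,g\rangle=\sum_xf(x)g(x)$ and Euclidean norm $\|f\|_2$. For a finite dictionary $G$ spanning $\mathscr F(X)$, the *$G$-variation* is the norm

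$$\|f\|_G:=\min\Big\{\sum_{g\in G}|c_g|\ \Big|\ f=\sum_{g\in G}c_g\,g\Big\}.$$

The dictionary of *signum perceptrons* is

$$P_d(X):=\{x\mapsto\operatorname{sgn}(v\cdot x+b)\mid v\in\mathbb R^d,\ b\in\mathbb R\},$$

where $\operatorname{sgn}(0)=1$. We write $\|f\|_P$ for its variation. With $r$ uniformly distributed on $\{-1,1\}^X$, we put

$$V(X):=\max_r\|r\|_P,\qquad T(X):=\mathbb E\|r\|_P .$$

Both quantities are at least $1$.

We use three standard facts. First, $\operatorname{card}P_d(X)\le2\sum_{i=0}^d\binom{m-1}{i}\le2m^d$ by [4]. Second, pairing an optimal representation of $f\ne0$ with $f$ gives the bound from [11],

$$\|f\|_P\ge\frac{\|f\|_2^2}{\max_{g\in P_d(X)}|\langle f,g\rangle|}.\tag{1}$$

Third, for unit vectors $e_1,\dots,e_N$ and an event $\mathcal E$ of probability $p>0$,

$$\mathbb E\big[\max_i|\langle r,e_i\rangle|\ \big|\ \mathcal E\big]\le\sqrt{2\ln(2N/p)}.\tag{2}$$

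Indeed, if $z$ denotes the left side, Jensen's inequality gives $e^{\lambda z}\le2Ne^{\lambda^2/2}/p$ for all $\lambda\ge0$, and we take $\lambda=z$.

**Lemma 1.** *(i) Let $\sigma$ be affine and let $\psi$ be a function on an interval containing $\sigma(X)$, with total variation $\operatorname{TV}(\psi)$. Then $\|\psi\circ\sigma\|_P\le\sup|\psi|+\frac12\operatorname{TV}(\psi)$.*

*(ii) Every $f\in\mathscr F(X)$ satisfies $\|f\|_P\le\sum_x|f(x)|$.*

*(iii) Let $k\ge2$ and $\varphi:\{0,\dots,k-1\}^n\to\mathbb R$. There is a linear combination $\Phi$ of signum perceptrons on $\mathbb R^n$, with absolute values of coefficients summing to at most $4nk\|\varphi\|_2$, such that $\Phi(u)=\varphi(y)$ whenever $\|u-y\|_\infty\le1/(4nk)$.*

**Proof.** Given $s_1<\dots<s_p$ and thresholds $\theta_l\in(s_l,s_{l+1})$, at each of the points $s=s_j$ we have

$$\psi(s)=\frac{\psi(s_1)+\psi(s_p)}2+\sum_{l<p}\frac{\psi(s_{l+1})-\psi(s_l)}2\operatorname{sgn}(s-\theta_l).\tag{3}$$

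This proves (i). For (ii), choose $v$ such that $x\mapsto v\cdot x$ is injective on $X$. The indicator of any point is then half the difference of two perceptrons.

For (iii), Fourier expansion gives $\varphi(y)=\sum_\xi\rho_\xi\cos(2\pi\,\xi\cdot y/k+\theta_\xi)$, where $\xi\in\{0,\dots,k-1\}^n$. By the Parseval and Cauchy–Schwarz relations, $\sum_\xi|\rho_\xi|\le\|\varphi\|_2$. Apply (3) to each cosine as a function of $\xi\cdot y\in\{0,\dots,nk^2\}$, with half-integer thresholds. The total weight for one cosine is at most $1+\pi nk\le4nk$. Replacing $y$ by $u$ changes $\xi\cdot y$ by less than $1/2$, so no sign changes. □

The next proposition records what the methods of [8, 11] give.

**Proposition 2.** *For every $X$, $V(X)\le m\le2\ln(4m^d)\,T(X)^2$. If $X\subseteq\{0,\dots,k-1\}^d$, then*

$$V(X)\le4dk\sqrt m\le4dk\sqrt{2\ln(4m^d)}\;T(X).$$

**Proof.** By (1), (2) and Jensen's inequality, $T(X)\ge\sqrt{m/(2\ln(4m^d))}$. The bounds on $V(X)$ are Lemma 1(ii) and Lemma 1(iii), the latter applied to a function extended by zero outside $X$. □

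## 3 Hardest and Random Functions on Domains of Limited Precision

Every $\{-1,1\}$-valued function $f$ is a product of two uniformly random ones, $f=r\cdot(rf)$. If products of units are cheap, this bounds the largest variation by the square of a typical one. Multiplication is used similarly in the theory of Sidon sets [5, 2].

To lower the exponent, we make the representation of a random function depend linearly on that function. We can then remove the few directions in which it is most expensive.

**Theorem 3.** *Let $G\subset\mathscr F(X)$ be a finite dictionary such that the indicator of every point has $G$-variation at most $1$, and $\|gg'\|_G\le A$ for all $g,g'\in G$. Suppose that $\|r\|_G\le s$ with probability $p>0$. Then every $f:X\to[-1,1]$ satisfies*

$$\|f\|_G\le41\Big(A\ln\frac{2\operatorname{card}G}{p}\Big)^{2/3}s^{4/3}+\frac{48}{p}.$$

**Proof.** *Linearization.* Let $\mathcal E$ be the event $\|r\|_G\le s$ and put $\Sigma:=\mathbb E[rr^\top\mid\mathcal E]$. Let $Q_0$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma$ with eigenvalues below $1/4$, and let $\rho$ be its rank.

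We claim that $\rho\le16/p$. If $\rho>0$, the conditional mean of $r^\top Q_0r$ is less than $\rho/4$. Hence $r^\top Q_0r\le\rho/2$ with probability at least $p/2$. Unconditionally, this variable has mean $\rho$ and variance at most $2\rho$. Chebyshev's inequality gives $p/2\le8/\rho$, as claimed.

For each $r\in\mathcal E$, fix a representation $r=\sum_gc_g(r)g$ with $\sum_g|c_g(r)|\le s$. Put $a'_g:=\mathbb E[c_g(r)r\mid\mathcal E]$, so that $\sum_gg\,(a'_g)^\top=\Sigma$. Choose unit vectors $e_g$ with $\langle a'_g,e_g\rangle=\|a'_g\|_2$. By (2),

$$\sum_g\|a'_g\|_2=\mathbb E\Big[\sum_gc_g(r)\langle r,e_g\rangle\ \Big|\ \mathcal E\Big]\le s\sqrt{2\ln(2\operatorname{card}G/p)}.$$

Let $\Sigma^-$ invert $\Sigma$ on the range of $I-Q_0$ and vanish on the range of $Q_0$. Its operator norm is at most $4$. Thus the vectors $a_g:=\Sigma^-a'_g$ satisfy

$$\sum_gg\,a_g^\top=I-Q_0,\qquad\sum_g\|a_g\|_2\le\Theta:=4s\sqrt{2\ln(2\operatorname{card}G/p)}.\tag{4}$$

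*Removal of expensive directions.* Discard all $g$ with $a_g=0$, and put

$$\mu_g:=\|a_g\|_2/\Theta,\qquad B:=\sum_ga_ga_g^\top/\mu_g.$$

Then $\sum_g\mu_g\le1$, and $B$ is positive semidefinite with trace at most $\Theta^2$.

Fix $\tau>0$. Intersect the range of $I-Q_0$ with the span of the eigenvectors of $B$ having eigenvalues at most $\tau$. Let $\Pi$ be the orthogonal projection onto this intersection, and put $Q:=I-\Pi$ and $B':=\Pi B\Pi$. Then

$$\operatorname{tr}Q\le16/p+\Theta^2/\tau,\qquad\operatorname{tr}(B'^2)\le\tau\Theta^2.\tag{5}$$

*Representation of $f$.* Let $D$ be the diagonal matrix with entries $f(x)$, let $M:=\Pi D\Pi$, and define $\tilde f(x):=M_{xx}$. As $M=(I-Q_0)M(I-Q_0)$, equation (4) gives

$$\tilde f=\sum_{g,g'}(a_g^\top Ma_{g'})\,gg'.$$

By the Cauchy–Schwarz inequality and (5),

$$\Big(\sum_{g,g'}|a_g^\top Ma_{g'}|\Big)^2\le\sum_{g,g'}\frac{(a_g^\top Ma_{g'})^2}{\mu_g\mu_{g'}}=\operatorname{tr}(MBMB)=\sum_{x,y}f(x)f(y)(B'_{xy})^2\le\tau\Theta^2.$$

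Hence $\|\tilde f\|_G\le A\Theta\sqrt\tau$.

It remains to correct $\tilde f$ point by point. We have

$$\tilde f(x)=(1-2Q_{xx})f(x)+\sum_yQ_{xy}^2f(y),\qquad\sum_yQ_{xy}^2=Q_{xx}.$$

So $|f(x)-\tilde f(x)|\le3Q_{xx}$, and $\|f-\tilde f\|_G\le3\operatorname{tr}Q$. Altogether,

$$\|f\|_G\le A\Theta\sqrt\tau+3\Theta^2/\tau+48/p.$$

For $\tau=(\Theta/A)^{2/3}$, the right side equals $4A^{2/3}\Theta^{4/3}+48/p$, which gives the statement. □

On the Boolean cube, products of two perceptrons can be handled by decomposing them into exact threshold functions [7]. On general domains we use a classical integral instead.

**Theorem 4.** *Let $X\subseteq\{0,\dots,2^L-1\}^d$. For all $g_1,g_2\in P_d(X)$,*

$$\|g_1g_2\|_P=O\big(d^2(L+\ln d)^2\big),$$

*with an absolute implied constant.*

**Proof.** We first bound the input weights by the usual argument [12]. The system $g_i(x)(v\cdot x+b)\ge1$, $x\in X$, is feasible. By Cramer's rule, it has a solution whose entries are at most $(d+1)!\,2^{Ld}$ in absolute value. So $g_i=\operatorname{sgn}\sigma_i$ for an affine function $\sigma_i$ satisfying

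$$1\le|\sigma_i|\le W:=(d+2)!\,2^{L(d+1)}\quad\text{on }X.$$

From $\int_0^\infty\ln\big|\frac{1+u}{1-u}\big|\frac{du}u=\frac{\pi^2}2$, substituting $u=\lambda|\sigma_2/\sigma_1|$, we obtain

$$g_1g_2=\frac2{\pi^2}\int_0^\infty\big(\ln|\sigma_1+\lambda\sigma_2|-\ln|\sigma_1-\lambda\sigma_2|\big)\frac{d\lambda}\lambda .$$

Put $R:=10Wm$ and $\ell(u):=\ln\max(|u|,R^{-2})$, and define

$$F:=\frac2{\pi^2}\int_{1/R}^R\big(\ell(\sigma_1+\lambda\sigma_2)-\ell(\sigma_1-\lambda\sigma_2)\big)\frac{d\lambda}\lambda .$$

Since $\ln\frac{1+u}{1-u}\le3u$ for $0\le u\le1/2$, each omitted tail of the integral is at most $3W/R$ in absolute value. Since $\int_{\mathbb R}(\ell(u)-\ln|u|)\,du=2R^{-2}$, $|\sigma_2|\ge1$ and $1/\lambda\le R$, replacing one logarithm by $\ell$ changes the integral by at most $2/R$. Therefore $|g_1g_2-F|\le(6W+4)/R\le1/m$ on $X$. Lemma 1(ii) gives $\|g_1g_2-F\|_P\le1$.

All arguments of $\ell$ lie in $[-R^2,R^2]$. On this interval, $|\ell|\le2\ln R$ and $\operatorname{TV}(\ell)\le8\ln R$. By Lemma 1(i), each function $\ell(\sigma_1\pm\lambda\sigma_2)$ has variation at most $6\ln R$. Integration gives $\|F\|_P\le5\ln^2R$. Finally, $m\le2^{Ld}$ implies $\ln R=O(d(L+\ln d))$. □

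**Corollary 1.** *There is an absolute constant $C$ such that every $X\subseteq\{0,\dots,2^L-1\}^d$ satisfies*

$$V(X)\le C\,d^3L^2\,T(X)^{4/3}.$$

*Moreover, all but a fraction at most $96/V(X)$ of the functions $r:X\to\{-1,1\}$ satisfy*

$$\|r\|_P\ge\Big(\frac{V(X)}{Cd^3L^2}\Big)^{3/4}.$$

**Proof.** Theorem 3 applies to $P_d(X)$ by Lemma 1(ii) and Theorem 4. For $p\ge1/m$, its logarithmic factor is $O(d^2L)$, so it yields

$$V(X)\le C'd^3L^2s^{4/3}+48/p$$

with an absolute constant $C'$. For the first statement, take $s=2T(X)$, so that $p\ge1/2$, and use $T(X)\ge1$.

For the second, take $C\ge2C'$ and $s=(V(X)/(Cd^3L^2))^{3/4}$. If $p>96/V(X)$, then $p\ge1/m$ and the displayed bound is smaller than $V(X)$, a contradiction. □

Since $V(X)\le m$, the ratio $V(X)/T(X)$ is at most $m^{1/4}$, up to a factor polynomial in $d$ and $L$.

## 4 Construction of Functions Harder Than Random Ones

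Both constructions use one function and one tree. Indicators of the edges of the tree are orthogonal to the function, yet they represent random functions efficiently. We place the vertices in $\mathbb R^d$ so that perceptrons can use these indicators but can do little else.

Let $n\ge2$, let $k\ge2$ be even, and put $m:=k^n$. Write $t\in\{0,\dots,m-1\}$ as $t=\sum_{j=1}^ny_j(t)k^{j-1}$ with digits $y_j(t)\in\{0,\dots,k-1\}$. Define

$$h(t):=(-1)^{y_1(t)+\dots+y_n(t)},\qquad h(S):=\sum_{t\in S}h(t).$$

For $k=2$, this is the Thue–Morse sequence. As $h(2s)+h(2s+1)=0$, every interval $I$ satisfies $|h(I)|\le2$.

For $t\ne0$, let $j$ be the position of its lowest nonzero digit, and call $t-k^{j-1}$ the *parent* of $t$. This defines a tree with root $0$. We say that the edge $\{t-k^{j-1},t\}$ has *level* $j$. The function $h$ takes opposite values at its endpoints.

Split the edges of each level $j$ according to the parity of the digit $y_j$ of the child. We obtain $2n$ matchings $M_1,\dots,M_{2n}$, some of which are empty when $k=2$. The endpoints of an edge of level $j$ are consecutive multiples of $k^{j-1}$. Thus the edges of one matching span disjoint intervals.

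Let $\mathbf y_i(t)\in\{0,\dots,k-1\}^n$ be the digit vector of the child in the edge of $M_i$ containing $t$. If there is no such edge, put $\mathbf y_i(t):=0$. Distinct edges of $M_i$ receive distinct nonzero vectors.

The next lemma is the usual expansion by flows on a tree.

**Lemma 5.** *Every function $f$ on $\{0,\dots,m-1\}$ has an expansion*

$$f=\phi_0\mathbf 1_{\{0\}}+\sum_{i=1}^{2n}\sum_{e\in M_i}\phi_e\mathbf 1_e .$$

*For a uniformly random $\{-1,1\}$-valued $f$, the coefficients satisfy $\mathbb E\phi_0^2=m$ and $\mathbb E\sum_{e\in M_i}\phi_e^2\le km$ for every $i$.*

**Proof.** Let $S(t)$ be the sum of $hf$ over the subtree rooted at $t$. Put $\phi_0:=S(0)$, and $\phi_e:=h(t)S(t)$ for the edge $e$ with child $t$. The value of the expansion at $t$ is $h(t)\big(S(t)-\sum_cS(c)\big)=f(t)$, where $c$ runs over the children of $t$.

For random $f$, $\mathbb ES(t)^2$ is the size of the subtree. Below an edge of level $j$, all vertices share their digits above position $j$, so this size is at most $k^j$. There are at most $m/k^{j-1}$ edges of level $j$. □

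In the first domain, each matching has its own block of coordinates. The blocks grow at very different rates, as in the stretched grids of [3]. Put

$$d:=2n(n+1),\quad N:=4nk\,m^{n^2},\quad U:=kN,\quad\gamma:=\frac1{(n+1)!\,U^n},\quad\Lambda:=\frac{2dU}\gamma .$$

The *cells* of $M_i$ are its edges and the singletons that it does not cover. With $c$ denoting the largest element of the cell containing $t$, define

$$u_i(t):=N\mathbf y_i(t)+(c,c^2,\dots,c^n),\qquad\bar u_i(t):=(1,u_i(t)),$$

$$x_t:=\big(\Lambda^{t}\bar u_1(t),\ \Lambda^{2t}\bar u_2(t),\ \dots,\ \Lambda^{2nt}\bar u_{2n}(t)\big)\in\mathbb Z^d.$$

These points are distinct, and we identify $t$ with $x_t$.

**Theorem 6.** *On the domain $X=\{x_0,\dots,x_{m-1}\}$,*

$$T(X)\le9n^2k^{3/2}\sqrt m,\qquad\|h\|_P\ge\frac m{33n^2}.$$

*For $k=2$, the function $h$ is a product of $n$ perceptrons. It is represented by a network with two hidden layers containing $n$ and at most $n+1$ perceptrons.*

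**Proof.** *Random functions.* Every signum perceptron applied to $u_i(t)$ belongs to $P_d(X)$, because multiplication by $\Lambda^{it}$ preserves signs. Also $\|u_i(t)/N-\mathbf y_i(t)\|_\infty\le1/(4nk)$. Lemma 1(iii) therefore gives

$$\Big\|\sum_{e\in M_i}\phi_e\mathbf 1_e\Big\|_P\le4nk\Big(\sum_{e\in M_i}\phi_e^2\Big)^{1/2}.$$

By Lemma 5, $T(X)\le\sqrt m+2n\cdot4nk\sqrt{km}$, which implies the first bound.

*General position.* Take the vectors $\bar u_i$ of $n+1$ distinct cells. Modulo $N$, their determinant equals a nonzero Vandermonde determinant of absolute value less than $N$. So it is a nonzero integer. All entries are at most $U$. By Cramer's rule, for every $w\in\mathbb R^{n+1}$, at most $n$ cells satisfy

$$|w\cdot\bar u_i|<\gamma\|w\|_\infty.\tag{6}$$

*The function $h$.* Consider any perceptron

$$g(t)=\operatorname{sgn}\Big(b+\sum_{i=1}^{2n}\Lambda^{it}\,w_i\cdot\bar u_i(t)\Big).$$

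We may assume that its parameters are not all zero. Put $s_0(t):=|b|$ and $s_i(t):=\Lambda^{it}\|w_i\|_\infty$. The largest index maximizing $s_i(t)$ is nondecreasing in $t$. Let $I_i$ be the interval on which this index equals $i$.

If $t-1,t,t+1\in I_i$, then $s_{i'}(t)\le s_i(t)/\Lambda$ for all $i'\ne i$. This follows by comparing the two terms at $t+1$ when $i'>i$, and at $t-1$ when $i'<i$. So the terms with indices other than $i$ contribute at most $dUs_i(t)/\Lambda=\gamma s_i(t)/2$ in absolute value.

Let $i\ge1$ and $g_i(t):=\operatorname{sgn}(w_i\cdot\bar u_i(t))$. By (6), $g$ agrees with $g_i$ on $I_i$, except possibly at the two endpoints and on $n$ cells. Replacing $g$ by $g_i$ thus changes $\sum_{I_i}hg$ by at most $4n+4$.

The function $g_i$ is constant on every edge of $M_i$, and an interval splits at most two of these edges. Hence the covered points contribute at most $2$ to $|\sum_{I_i}hg_i|$.

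On the uncovered points, $g_i$ is the sign of a polynomial in $t$ of degree at most $n$. So $I_i$ splits into at most $n+1$ intervals, in each of which $g_i$ is constant on the uncovered points. In any interval, the sum of $h$ over all points and its sum over the covered points are both at most $2$ in absolute value. The uncovered points therefore contribute at most $4(n+1)$.

We conclude that $|\sum_{I_i}hg|\le8n+10$. This also holds for $i=0$, as $g$ is constant on the interior of $I_0$. Thus

$$|\langle h,g\rangle|\le(2n+1)(8n+10)\le33n^2,$$

and (1) gives the second bound.

*Two hidden layers.* Let $k=2$. The nonempty matching of level $1$ covers all points. Comparing coordinates $2,\dots,n$ of its vector $u_i(t)$ with $N/2$ gives the digits $y_2(t),\dots,y_n(t)$. The nonempty matching of level $2$ covers exactly the even $t$, so the second coordinate of its vector gives $y_1(t)$ in the same way. Hence each $(-1)^{y_j}$ is a perceptron. Their product $h$ is a function of their sum, and (3) supplies the second layer. □

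For $k=2$, Markov's inequality shows that all but a fraction $1/n$ of the $\{-1,1\}$-valued functions on $X$ have variation at most $26n^32^{n/2}$. The concrete function $h$ has variation at least $2^n/(33n^2)$. By Proposition 2, both values are extreme up to powers of $n=\log_2m$. In particular, the exponent $2$ is optimal. With $n$ fixed and $k$ growing, the ratio $V(X)/T(X)$ is of order at least $m^{1/2-3/(2n)}$ in the fixed dimension $2n(n+1)$.

The coordinates of $X$ have $O(n^4m\log m)$ bits. Such long coordinates cannot be replaced by polylogarithmic ones: by Corollary 1, any integer domain with the dimension and the two bounds obtained for $k=2$ needs $m^{1/6-o(1)}$ bits per coordinate.

The second domain has coordinates of logarithmic length. Each matching is divided into about $\sqrt m$ or fewer parts, which are represented separately. This costs a factor of about $m^{1/4}$.

**Theorem 7.** *For every $n\ge2$ there is a constant $C_n$ with the following property. For every even $q\ge2$ and $m=q^{2n}$, there is an $m$-point domain $X\subseteq\{0,\dots,2^L-1\}^d$, with $d=2n^2$ and $L\le C_n\ln m$, such that*

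$$V(X)\ge\frac{m^{1-1/n}}{C_n},\qquad T(X)\le C_n\,m^{3/4+3/(2n)}\ln^2m .$$

**Proof.** We use the tree and the function $h$ with $k=q^2$. The parameters $N,U,\gamma,\Lambda$ will be chosen anew.

*Partitions.* Write a digit as $y=a+qa'$ with $0\le a,a'<q$, and put $\alpha_i(y):=a+ia'$ for $i=1,\dots,2n$. Each $\alpha_i$ takes at most $3nq$ values, and any two of these maps together determine $y$.

Let $j_i$ be the level of $M_i$ and put $D_i:=n-j_i+1$. Give each $t$ the sequence of $D_i$ labels

$$\alpha_i(y_n(t)),\ \alpha_i(y_{n-1}(t)),\ \dots,\ \alpha_i(y_{j_i+1}(t)),\ \mathbf y_i(t).$$

For $0\le p\le D_i$, let $\mathcal P_{i,p}$ be the partition according to the first $p$ labels. Both endpoints of an edge of $M_i$ have the same sequence. Thus $\mathcal P_{i,D_i}$ splits each class of $\mathcal P_{i,D_i-1}$ into edges and at most one class of uncovered points.

A *box* with depths $(p_1,\dots,p_{2n})$ is a nonempty intersection of one class from each $\mathcal P_{i,p_i}$. Its *sub-boxes* are the boxes contained in it with depths $p_i^+:=\min(p_i+1,D_i)$.

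*Balance.* We claim that every box $\beta$ satisfies

$$\sum_{\beta'\text{ sub-box of }\beta}|h(\beta')|\le2k.\tag{7}$$

Put $\kappa_i:=\min(p_i,D_i-1)$. Choose $i^*$ with $\kappa_{i^*}$ maximal, and let $l:=n-\max_{i\ne i^*}\kappa_i$. For each digit above position $l$, the values of two different maps $\alpha_i$ are fixed on $\beta$. So these digits are constant on $\beta$. If $l=1$, then $\beta$ has at most $k$ points and (7) holds.

Suppose that $l\ge2$. Call a set obtained by fixing $y_l,\dots,y_n$ a *block*. At most $k$ blocks meet $\beta$. Let $B$ be one of them and let $o$ be its least element. Since $y_1$ is free in $B$, we have $h(B)=0$.

For $i\ne i^*$, the set $B\setminus\{o\}$ lies in a single class of $\mathcal P_{i,p_i^+}$. Indeed, if $p_i^+<D_i$, this partition depends only on $y_l,\dots,y_n$. Otherwise $\kappa_i=n-j_i$, so $j_i\ge l$. Then the first $D_i-1$ labels are constant on $B$, and no point of $B\setminus\{o\}$ is covered by $M_i$. The same conclusion holds for $i^*$ if $j_{i^*}\ge l$.

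If $j_{i^*}<l$, every class $\nu$ of every partition $\mathcal P_{i^*,p}$ satisfies $h(\nu\cap B)=0$. For $p<D_{i^*}$, this holds because $y_1$ is free. For an edge, it holds because the edge lies inside $B$ or is disjoint from it. For a class of uncovered points, it follows by subtraction.

In either case, $B$ splits into sets of $h$-sum zero, each of which, after deleting $o$, lies in one sub-box or outside $\beta$. Therefore $\sum_{\beta'}|h(\beta'\cap B)|\le2$. Summing over the blocks proves (7).

*The domain.* For every $i$, every $1\le p\le D_i$ and every class of $\mathcal P_{i,p}$, choose independently a uniformly random vector in $\{1,\dots,N\}^n$. Let $c_{i,p}(t)$ be the vector of the class containing $t$, increased by $4nkN\mathbf y_i(t)$ when $p=D_i$. We require two properties.

(a) Different classes of the same partition $\mathcal P_{i,p}$ have different first coordinates of $c_{i,p}$.

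(b) Take any positive depths $p_1,\dots,p_{2n}$, any $i$, and any $d+1$ points $t$ in distinct classes of $\mathcal P_{i,p_i}$. Form the matrix with rows $(1,c_{1,p_1}(t),\dots,c_{2n,p_{2n}}(t))$. Then the $n$ columns belonging to $c_{i,p_i}$ are linearly independent modulo the span of all other columns.

A given equality excluded by (a) has probability at most $1/N$. In (b), expose the other columns first and then the $n$ columns one at a time. Each must avoid a proper subspace of $\mathbb R^{d+1}$. Its entries are independent, so it fails with probability at most $1/N$. There are $O_n(m^{d+1})$ conditions. Hence both properties can be achieved with $N=O_n(m^{d+1})$, and we fix such a choice.

All entries of the vectors $c_{i,p}$ are at most $U:=4nk^2N$. Put $\gamma:=1/((d+1)!\,U^d)$ and $\Lambda:=4dU/\gamma$, and define

$$z_i(t):=\sum_{p=1}^{D_i}\Lambda^{D_i-p}c_{i,p}(t),\qquad x_t:=(z_1(t),\dots,z_{2n}(t)).$$

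The coordinates are positive integers with $O_n(\ln m)$ bits. By (a), the base-$\Lambda$ digits of the first coordinate of $z_i(t)$ determine all classes of $t$ in the partitions $\mathcal P_{i,p}$. As $k\ge4$, the two matchings of level $1$ distinguish all $t$. So $X:=\{x_0,\dots,x_{m-1}\}$ has $m$ points.

We need a quantitative form of (b). For any $b$, any $v_1,\dots,v_{2n}\in\mathbb R^n$, any positive depths and any $i$, the points satisfying

$$\Big|b+\sum_{i'}v_{i'}\cdot c_{i',p_{i'}}(t)\Big|<\gamma\|v_i\|_\infty\tag{8}$$

lie in at most $d$ classes of $\mathcal P_{i,p_i}$. Otherwise, form the matrix in (b) from $d+1$ such points in distinct classes. Keep the columns of $c_{i,p_i}$ and a basis chosen among the other columns, and pass to a nonsingular square submatrix. Cramer's rule bounds $\|v_i\|_\infty$ by $(d+1)!\,U^d$ times the largest left side of (8), a contradiction.

*The function $h$.* Let $g(t)=\operatorname{sgn}(b+\sum_iw_i\cdot z_i(t))$. For a box $\beta$, put $\rho:=\sum_i(D_i-p_i)$. We prove by induction on $\rho$ that

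$$\Big|\sum_{t\in\beta}h(t)g(t)\Big|\le2k(d+1)^\rho.\tag{9}$$

Put $v_i:=\Lambda^{D_i-p_i-1}w_i$ if $p_i<D_i$, and $v_i:=0$ otherwise. If all $v_i$ vanish, then $g$ is constant on $\beta$ and (7) applies. This includes the case $\rho=0$.

Otherwise choose $i$ with $\|v_i\|_\infty$ maximal. On $\beta$, the argument of $g$ equals

$$b'+\sum_{i'}v_{i'}\cdot c_{i',p_{i'}^+}(t)$$

for some constant $b'$, up to an error of at most $2dU\|v_i\|_\infty/\Lambda=\gamma\|v_i\|_\infty/2$. By (8), this error does not affect the sign outside at most $d$ classes of $\mathcal P_{i,p_i+1}$.

Outside these classes, $g$ is constant on each sub-box, so the contribution is at most $2k$ by (7). Each exceptional class that meets $\beta$ meets it in a box with parameter $\rho-1$. The total is at most $2k+2kd(d+1)^{\rho-1}$, which proves (9).

The whole domain is a box with $\rho\le d$. By (1), $\|h\|_P\ge m/(2k(d+1)^d)$. As $k=m^{1/n}$, this is the required bound on $V(X)$.

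*Random functions.* Fix $i$ and a class $\nu$ of $\mathcal P_{i,D_i-1}$. On $\nu$, a translate of $z_i(t)/(4nkN)$ is within $1/(4nk)$ of $\mathbf y_i(t)$ in every coordinate. By Lemma 1(iii), some combination $\Phi$ of perceptrons, of total weight at most $4nk(\sum_{e\subseteq\nu}\phi_e^2)^{1/2}$, agrees on $\nu$ with $\sum_{e\subseteq\nu}\phi_e\mathbf 1_e$. Here $e$ ranges over $M_i$.

By (a), the class $\nu$ is defined by an interval of values of the first coordinate of $z_i$. So $\mathbf 1_\nu$ is half the difference of two perceptrons. By Theorem 4, multiplying $\Phi$ by $\mathbf 1_\nu$ costs a factor $A=O_n(\ln^2m)$.

There are at most $(3nq)^n=(3n)^n\sqrt m$ classes $\nu$. Summing over them and applying the Cauchy–Schwarz inequality, we get

$$\Big\|\sum_{e\in M_i}\phi_e\mathbf 1_e\Big\|_P\le4nkA\,(3n)^{n/2}m^{1/4}\Big(\sum_{e\in M_i}\phi_e^2\Big)^{1/2}.$$

Lemma 5 now gives $T(X)=O_n(k^{3/2}m^{3/4}\ln^2m)$. □

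**Corollary 2.** *The exponent $4/3$ in Corollary 1 cannot be lowered, even if $Cd^3L^2$ is replaced by an arbitrary polynomial in $d$ and $L$.*

**Proof.** Suppose that an exponent $a$ is admissible. Letting $q\to\infty$ in Theorem 7 gives $1-\frac1n\le a\big(\frac34+\frac3{2n}\big)$. Letting $n\to\infty$ gives $a\ge4/3$. □

## 5 Discussion

We determined, up to polynomial factors, how well random functions predict the largest variation on a finite domain. With $L$-bit coordinates, a single function of large variation $V$ forces almost all functions to have variation at least $V^{3/4}$ divided by a polynomial in $d$ and $L$. No larger exponent is valid. With unrestricted coordinates, a concrete function can be nearly as expensive as a look-up table, while almost all functions are nearly as cheap as the bound of [8] permits.

This extends the analogy with coding theory drawn in [8]. As algebraic-geometry codes exceed the Gilbert–Varshamov bound over large alphabets, concrete functions can exceed random ones by a power of the domain size when the coordinates take many values.

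The results concern sums of output weights. There is no comparable gap for numbers of units alone: $m$ units always suffice by (3), and counting shows that almost all $\{-1,1\}$-valued functions need $\Omega(m/(d\log m))$ of them. The domains in Section 4 are designed to be extremal, and the one in Theorem 7 involves a random choice. On the Boolean cube, Proposition 2 limits $V/T$ to a polynomial in $d$. We have not determined whether this ratio is unbounded there.
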